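# Traps and worst-case mixing for reflected Brownian motion with drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a domain $D\subset\mathbb R^d$, with no condition on its boundary, and a smooth positive probability density $g$ on $D$. We study the reflected Brownian motions with smooth drift that have stationary density $g$. For $d\ge3$, the supremum of their total variation mixing times is comparable, with absolute constants, to Maz'ya's isocapacitary integral of $(D,g)$. Moreover, $D$ is a non-trap domain for all these processes if and only if the integral is finite. In the same dimensions we give an exact formula, in terms of capacities, for the supremum of the expected hitting times of a ball. The plane behaves differently. In a simply connected planar domain of finite area, a drift that preserves the uniform distribution increases the expected hitting time of a ball by at most four times the area. As an example, we give a planar domain that no such drift turns into a trap, while a cylinder over it is non-trap without drift and a trap with one.

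## 1 Introduction

Suppose that we know the domain $D$ and the stationary density $g$ of a reflected Brownian motion with drift (RBMD), but not the drift. We ask three questions. First, how slowly can the process approach equilibrium? Second, can $D$ be a trap, so that the expected time to reach a fixed ball is an unbounded function of the starting point? Third, what exactly is the worst expected hitting time?

These questions come from home-range estimation. In the model of Cholaquidis, Fraiman, Mordecki and Papalardo (2021), which extends Cholaquidis et al. (2016), $D$ is the home range of an animal and the level sets of $g$ are its core areas. Their estimation bounds depend on constants of geometric ergodicity. They obtain these from the non-trap condition, for a fixed Lipschitz drift in a bounded $C^2$ domain. However, $g$ does not determine the drift, since a circulation of any strength can be added without changing $g$. It is therefore natural to ask what $D$ and $g$ alone guarantee.

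Trap domains were introduced by Burdzy, Chen and Marshall (2006) for the process without drift. They showed that the non-trap condition is equivalent to uniform ergodicity, and they asked for a geometric characterization. They found one for simply connected planar domains. In higher dimensions there are sufficient conditions, and criteria for special families of domains (see also Bass, Burdzy and Chen, 2008).

The situation for mixing times is similar. There are upper bounds in terms of conductance and spectral profiles (Lovász and Kannan, 1999; Goel, Montenegro and Tetali, 2006), but they are not sharp in general (see Kozma, 2007). On graphs, a bounded change of conductances can change the mixing time by an unbounded factor (Ding and Peres, 2013). So no quantity that is stable under such changes can describe the mixing time of a single walk.

Our main contribution is to show that such a description exists, for $d\ge3$, when all drifts with stationary density $g$ are considered together. The relevant quantity is
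$$I(D,g)=\int_0^{1/2}\frac{dv}{\nu(v)},$$
where $\nu$ is the isocapacitary function. Finiteness of this integral is a known sufficient condition for boundedness of solutions of the Neumann problem (Maz'ya, 2011; Cianchi and Maz'ya, 2008). We prove that it bounds the mixing time for every drift. We also prove that, **for every pair $(D,g)$ with $d\ge 3$**, this bound is optimal up to an absolute constant. In particular, circulation can destroy uniform ergodicity, although it never decreases the spectral gap (Hwang, Hwang-Ma and Sheu, 2005).

The third question has been studied for incompressible flows with an absorbing boundary. Berestycki et al. (2010) proved bounds that are uniform in the flow. Iyer et al. (2010) asked which flows maximize the largest expected exit time. They showed that the ball with no flow is extremal among domains of given volume, and that the zero flow is not optimal in simply connected planar domains other than discs. Our formula gives the value of the supremum in their problem for bounded smooth domains when $d\ge3$, and for simply connected ones when $d=2$.

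Several ideas in the proofs are borrowed. Integration over level sets, which removes the drift, is the standard tool in the work just cited on Neumann problems and exit times. Strong flows are known to select first integrals (Berestycki, Hamel and Nadirashvili, 2005). Thin conductors are known to create nonlocal couplings in dimension three (Camar-Eddine and Seppecher, 2002). Our mixing bound uses a smoothed form of the concentration curve of Lovász and Simonovits (1993).

We do not characterize traps for the single driftless process when $d\ge3$. For infinitely connected planar domains we prove only upper bounds.

### 1.1 Roadmap

Section 2 defines the process and the geometric quantities. Section 3 states the results: the mixing time in Theorem 1, the trap criterion in Theorem 2, the exact formula in Theorem 3, and the planar bound in Theorem 4. Section 4 gives examples. Theorem 3 is proved in Appendix A, Theorems 1 and 2 in Appendix B, and Theorem 4 in Appendix C.

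## 2 Reflected Brownian motion with drift

### 2.1 Notation

Throughout, $D\subset\mathbb R^d$, $d\ge2$, is open and connected, $g\in C^\infty(D)$ is a positive probability density, and $\pi(dx)=g(x)\,dx$. Boundaries and closures of subsets are taken in $D$. An open subset is *smooth* if its boundary is a smooth hypersurface with the set on one side. We write $|A|$ for Lebesgue measure and $[y]=\min\{\max\{y,0\},1\}$. Put
$$\mathcal E(u,w)=\frac12\int_D\nabla u\cdot\nabla w\,d\pi,\qquad \mathcal E(u)=\mathcal E(u,u).$$
Let $H^1=\{u\in L^2(\pi):\nabla u\in L^2(\pi)\}$, and let $H_U$ consist of its elements that vanish a.e. outside $U$.

For Borel sets $A\subset A'\subset D$, let $\operatorname{cap}(A,A')$ be the infimum of $\mathcal E(\varphi)$ over locally Lipschitz $\varphi:D\to[0,1]$ with $\varphi=1$ on $A$ and $\varphi=0$ outside $A'$. Here $\inf\emptyset=\infty$. Smooth test functions give the same infimum, by local mollification and truncation. The *isocapacitary function* and its integral are
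$$\nu(v)=\inf\{\operatorname{cap}(A,A'):\ \pi(A)\ge v,\ \pi(A')\le\tfrac12\},\qquad I=I(D,g)=\int_0^{1/2}\frac{dv}{\nu(v)}.$$

**Definition 1.** Let $U$ be open with $\pi(U)<1$. A *chain* in $U$ is a finite sequence of Borel sets $U=A_0\supset A_1\supset\dots\supset A_n$ with $\pi(A_n)>0$. Define
$$\Theta(U)=\sup\sum_{k=1}^n\frac{\pi(A_k)}{\operatorname{cap}(A_k,A_{k-1})},$$
where the supremum is over all chains. Let $\Theta_x(U)$ be the supremum over chains in which $A_1,\dots,A_n$ are open, connected and contain $x$.

Test functions for different steps of a chain have gradients with a.e. disjoint supports. Their best convex combination gives the series law
$$\sum_{j\le k}\frac1{\operatorname{cap}(A_j,A_{j-1})}\le\frac1{\operatorname{cap}(A_k,U)}.\tag{1}$$

### 2.2 The process in an arbitrary domain

As in Burdzy, Chen and Marshall (2006), reflection is defined by a Dirichlet form. The form $(\mathcal E,H^1)$ is regular on a suitable compactification of $D$, where it defines a conservative reversible diffusion $X$ (Fukushima, 1967; Chen and Fukushima, 2012). Denote its laws by $\mathbb P^0_x$, $x\in D$. For $t>0$ the law of $X_t$ is absolutely continuous with respect to $\pi$. Inside $D$ we have $dX_t=\frac12\nabla\log g(X_t)\,dt+dW_t$ for a Brownian motion $W$. Elements of $H^1$ have quasi-continuous versions, which are continuous along the paths.

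**Definition 2.** A smooth vector field $b$ on $D$ is *admissible* if
$$Z_t^b=\exp\Big(\int_0^tb(X_s)\cdot dW_s-\frac12\int_0^t|b(X_s)|^2ds\Big)$$
is well defined and is a martingale under every $\mathbb P_x^0$, and $\pi$ is invariant for the resulting laws $\mathbb P^b_x$. We call this process the RBMD with drift $\mu=\frac12\nabla\log g+b$.

If $D$ is bounded with smooth boundary and $\mu$ is smooth up to the boundary, the solution of the Skorokhod equation with normal reflection is of this form, with $g$ its stationary density.

A *stirring* is a field $b\in C_c^\infty(D;\mathbb R^d)$ with $\operatorname{div}(gb)=0$. Its process corresponds to the form $\mathcal E(u,\varphi)-\int(b\cdot\nabla u)\varphi\,d\pi$ (see Lunt, Lyons and Zhang, 1998). Hence every stirring is admissible.

### 2.3 Ergodic properties and the trap condition

Put
$$\Delta_b(t,x)=\sup_A|\mathbb P^b_x(X_t\in A)-\pi(A)|,\qquad t_{\rm mix}(b)=\inf\Big\{t:\sup_{x\in D}\Delta_b(t,x)\le\frac14\Big\}.$$
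The function $\Delta_b$ is nonincreasing in $t$, and $\sup_x\Delta_b(kt,x)\le2^{-k}$ when $t>t_{\rm mix}(b)$. The process is *uniformly ergodic* if $t_{\rm mix}(b)<\infty$.

**Definition 3.** The domain $D$ is a *trap* for $b$ if $\sup_{x\in D}\mathbb E^b_xT_B=\infty$ for some closed ball $B\subset D$ of positive radius, where $T_B$ is the hitting time of $B$. Otherwise it is *non-trap*.

For an open set $U$, let
$$\tau_U=\inf\Big\{t:\int_0^t\mathbb I_{D\setminus U}(X_s)\,ds>0\Big\}.$$
If $U$ is smooth, this is a.s. the hitting time of $D\setminus U$. In particular, $\tau_{D\setminus B}=T_B$.

## 3 The worst drift for a given stationary density

### 3.1 Mixing times and traps

**Theorem 1.** *For $d\ge2$, every admissible $b$ and every $x\in D$,*
$$\int_0^\infty\Delta_b(t,x)\,dt\le6000\,I(D,g).\tag{2}$$
*If $d\ge3$, then*
$$10^{-4}\,I(D,g)\le\sup_b t_{\rm mix}(b)\le 3\cdot10^4\,I(D,g).\tag{3}$$
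*The supremum may be taken over all admissible fields or only over stirrings.*

We have not tried to optimize the constants. They do not depend on $D$, $g$ or $d$.

**Theorem 2.** *If $d\ge3$, the following are equivalent.*

*(a) $I(D,g)<\infty$.*

*(b) For every ball $B$, $\sup_b\sup_x\mathbb E^b_xT_B<\infty$, where $b$ runs over the admissible fields.*

*(c) The RBMD is uniformly ergodic for every admissible $b$.*

*(d) $D$ is non-trap for every admissible $b$.*

**Remark 1.** Unbounded fields must be allowed in (c) and (d). For bounded $b$, Girsanov's theorem gives $\mathbb P^0_x(T_B\le t)^2\le e^{t\|b\|_\infty^2}\,\mathbb P_x^b(T_B\le t)$, so a bounded field cannot create a trap.

### 3.2 An exact formula for exit times

Let
$$\nu_U(v)=\inf\{\operatorname{cap}(A,U):A\subset U,\ \pi(A)\ge v\},\qquad I_U=\int_0^1\frac{dv}{\nu_U(v)}.$$

**Theorem 3.** *Let $U\subset D$ be a connected smooth open set with $\pi(U)<1$, for instance $U=D\setminus B$.*

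*(i) If $d\ge3$, then*
$$\sup_b\,\sup_{x\in U}\mathbb E_x^b\tau_U=\Theta(U)\qquad\text{and}\qquad \frac{I_U}{56}\le\Theta(U)\le I_U.$$

*(ii) If $d=2$, $D$ is simply connected and $D\setminus U$ is connected, then*
$$\sup_b\,\sup_{x\in U}\mathbb E^b_x\tau_U=\sup_{x\in U}\Theta_x(U).$$

*In both cases the supremum over admissible fields equals the supremum over stirrings supported in $U$.*

With $g$ constant and $U$ relatively compact in $D$, this is the problem of Iyer et al. (2010). The two inequalities in the formula are given by the following propositions.

**Proposition 1.** *Let $d\ge2$ and let $U$ be smooth with $\pi(U)<1$. Then $\mathbb E_x^b\tau_U\le\Theta_x(U)$ for all admissible $b$ and all $x\in U$.*

**Proposition 2.** *Let $U$ be open and connected with $\pi(U)<1$. Let $S$ be the supremum of $\mathbb E^b_x\tau_U$ over $x\in U$ and stirrings $b$ supported in $U$. If $d\ge3$, then $S\ge\Theta(U)$. In case (ii) of Theorem 3, $S\ge\sup_x\Theta_x(U)$.*

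The idea of Proposition 2 is as follows. Fast stirring along a thin wall makes the expected exit time constant on the wall. When $d\ge3$, distant pieces of a wall can be joined by bands of negligible capacity. The boundaries of the sets of a chain then act as conductors in series, and the times needed to cross the successive shells add up.

**Remark 2.** Let $d\ge3$. By Theorems 2 and 3, being non-trap for all admissible fields is equivalent to $I_{D\setminus B}<\infty$ for every ball $B$. This property is therefore preserved by bi-Lipschitz maps between domains with comparable densities.

### 3.3 Planar domains

Let $\mathbb E^{\rm RBM}_x$ refer to reflected Brownian motion without drift.

**Theorem 4.** *Let $D\subset\mathbb R^2$ have finite area, assume that $\kappa=\sup g/\inf g<\infty$, and let $B\subset D$ be a closed ball. If $D$ is simply connected, then for every admissible $b$ and every $x\in D$,*
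$$\mathbb E^b_xT_B\le\kappa\big(\mathbb E_x^{\rm RBM}T_B+4|D|\big).$$
*If $D$ is finitely connected, the same holds with an additional factor depending only on $D$ and $B$.*

So for a home range with finitely many holes and a density bounded above and below, it is enough to check the non-trap condition without drift.

## 4 Examples

### 4.1 Regular domains

Let $D$ be bounded and Lipschitz, and let $g$ be bounded above and away from zero. The Sobolev–Poincaré inequality gives $\nu(v)\ge cv^{2/p}$ for some $p>2$, so $I<\infty$. By (2), the chain observed at multiples of $3\cdot10^4I$ is within $2^{-k}$ of $\pi$ after $k$ steps, for every admissible field. Thus the ergodicity constants used by Cholaquidis et al. (2021) can be chosen from $(D,g)$ alone.

### 4.2 Rooms and passages

Let $g$ be constant, $Q=(0,1)\times(-1,0)$ and $a_k=4^{-k}$. Let $M_k$ be the union of the passage $(2a_k,2a_k+a_k^3)\times[0,a_k]$ and the room $(2a_k,3a_k)\times(a_k,2a_k)$. Put $D_2=Q\cup\bigcup_{k\ge1}M_k$, and take a ball $B\subset Q$.

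We use the bound (12) of Appendix C, which involves the largest resistance $\rho(x,y)$ between $B$ and a connected open set containing $x$ and $y$. The usual chaining of the Poincaré inequality gives three estimates.

- If $y\in Q$, then $\rho(x,y)\le C\log(2/r)$, with $r=\min\{|x-y|,\operatorname{dist}(y,\partial Q)\}$.
- If $y\in M_k$, then $\rho(x,y)\le C(a_k^{-2}+\log(2/r))$, with $r=\min\{|x-y|,\operatorname{dist}(y,\mathbb R^2\setminus D_2)\}$.
- If $y\in M_k$ and $\operatorname{dist}(x,M_k)\ge a_k/4$, then $\rho(x,y)\le Ck$. Indeed, the connected set then contains an arc in $Q$ of diameter of order $a_k$.

For each $x$ the last estimate applies to all but at most one $k$, and $|M_k|\le2a_k^2$. Hence $\sup_x\int\rho(x,y)\,dy<\infty$, and $D_2$ is non-trap for every admissible field.

Now let $D_3=D_2\times(0,1)$. Reflected Brownian motion in $D_3$ is a product of two uniformly ergodic processes, so $D_3$ is non-trap without drift. A test function that is linear along the $k$th passage gives $\nu(ca_k^2)\le Ca_k^2$. Since $I<\infty$ would force $v/\nu(v)\to0$ as $v\to0$, we have $I=\infty$. By Theorem 2, some smooth drift that preserves the uniform distribution makes $D_3$ a trap.

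The integral is also infinite for $D_2$. So Theorem 2 is false for $d=2$.

## 5 Appendix A

This appendix proves the results of Section 3.2. We write $P_t$ for the semigroup of the RBMD and $\mathcal L=\frac12\Delta+\mu\cdot\nabla$.

*Proof of Proposition 1.*

Suppose that $w\ge0$ is bounded and continuous on $D$, smooth on $\{w>0\}$, and satisfies
$$P_\varepsilon w\ge w-\varepsilon\quad\text{for all }\varepsilon>0.\tag{4}$$
We claim that for $\delta>0$,
$$\frac12\int_{\{0<w<\delta\}}|\nabla w|^2d\pi\le\delta\,\pi(w>0).\tag{5}$$
Let $F$ be the $C^1$ function with $F=0$ on $(-\infty,0]$ and $F''=\mathbb I_{(0,\delta)}$. By Jensen's inequality, $\varepsilon^{-1}(P_\varepsilon F(w)-F(P_\varepsilon w))$ is nonnegative. On $\{0<w<\delta\}$ it tends to $\frac12|\nabla w|^2$ as $\varepsilon\to0$. By invariance of $\pi$ and (4), its integral is at most
$$\varepsilon^{-1}\int(F(w)-F(w-\varepsilon))\,d\pi\le\delta\,\pi(w>0).$$
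Fatou's lemma gives (5).

Fix $\lambda>0$ and put $u(y)=\mathbb E^b_y\int_0^{\tau_U}e^{-\lambda t}dt$. This function is bounded, continuous on $D$, smooth in $U$ and zero outside $U$. It satisfies (4) by the Markov property. So (5), with $\delta>1/\lambda$, shows that $u$ has finite energy.

For $0<s<u(x)$, let $A(s)$ be the component of $\{u>s\}$ that contains $x$. Put
$$w=(u-s)_+\mathbb I_{A(s)},\qquad w'=(u-s)_+-w.$$
Both functions belong to $H^1$ and are continuous on $D$. They are therefore continuous along paths under $\mathbb P^0_y$, and so under $\mathbb P^b_y$. Their sum satisfies (4), so $(w+w')(X_t)+t$ is a submartingale.

Start from $y\in A(s)$, and let $\sigma$ be the first zero of $w(X_t)$. Since $ww'=0$, we have $w'(X_t)=0$ for $t\le\sigma$. Optional stopping gives
$$w(y)\le\mathbb E^b_yw(X_{\sigma\wedge\varepsilon})+\varepsilon\le P_\varepsilon w(y)+\varepsilon.$$
Thus $w$ satisfies (4). By (5), the test function $[w/\delta]$ gives
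$$\operatorname{cap}(A(s+\delta),A(s))\le\pi(A(s))/\delta\qquad\text{if }s+\delta<u(x).$$

Take $0<t<u(x)$, $\delta=t/n$ and $A_k=A(k\delta)$. Since $r\ge1+\log r$,
$$\Theta_x(U)\ge\delta\sum_{k=2}^n\frac{\pi(A_k)}{\pi(A_{k-1})}\ge(n-1)\delta+\delta\log\pi(A(t)).$$
Let $n\to\infty$, then $t\uparrow u(x)$, and then $\lambda\downarrow0$. ∎

For Proposition 2 we may assume that $S<\infty$. For a stirring $b$ supported in $U$, the function $u_b(x)=\mathbb E^b_x\tau_U$ then belongs to $H_U$, and
$$\mathcal E(u_b,\varphi)-\int(b\cdot\nabla u_b)\varphi\,d\pi=\int\varphi\,d\pi\quad(\varphi\in H_U),\qquad0\le u_b\le S,\qquad\mathcal E(u_b)\le S.\tag{6}$$
To see this, write the resolvent equation with killing rate $\lambda+n\mathbb I_{D\setminus U}$, and let $n\to\infty$ and then $\lambda\to0$. The energy bounds hold because $\int(b\cdot\nabla u)u\,d\pi=0$.

A *disc* will mean a smoothly embedded closed $(d-1)$-dimensional ball. Values of $H^1$ functions on hypersurfaces are understood as traces. Weak limits are taken in $H^1$, along subsequences, and they preserve the bounds in (6).

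**Lemma 1.** *Assume $S<\infty$, and let $\Gamma_0,\dots,\Gamma_n\subset U$ be disjoint discs. There is $u\in H_U$ with $0\le u\le S$ and $\mathcal E(u)\le S$ that is constant on each disc and satisfies*
$$\mathcal E(u,\varphi)=\int\varphi\,d\pi\tag{7}$$
*for every $\varphi\in H_U$ that is constant in a neighbourhood of each disc.*

*Proof.* Near one disc choose coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ in which the disc is $\{|y|\le1,\ z=0\}$. Let $J$ be the density of $\pi$ in these coordinates. Take a smooth $\alpha(y)$ that is positive for $|y|<1$ and zero elsewhere. Take nonzero $\beta_1,\dots,\beta_{d-1}\in C_c^\infty(-1,1)$ with disjoint supports. Put $\psi_i=\alpha(y)\beta_i(z/\delta)$ and consider the field
$$J^{-1}\sum_{i=1}^{d-1}\big(\partial_z\psi_i\,e_i-\partial_{y_i}\psi_i\,e_z\big).$$
For small $\delta$ it is a stirring supported in $\{|y|\le1,\ |z|\le\delta\}$. Let $b^\delta$ be the sum of these fields over the discs.

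Let $u^\delta$ be a weak limit of $u_{Mb^\delta}$ as $M\to\infty$. Dividing the equation in (6) by $M$ gives $b^\delta\cdot\nabla u^\delta=0$. Let $u$ be a weak limit of $u^\delta$ as $\delta\to0$. If $\varphi$ is constant near each disc, the drift term in (6) vanishes for small $\delta$. This proves (7).

In the coordinates above, put $w^\delta(y,z)=u^\delta(y,\delta z)$ for $|y|<1$ and $|z|<1$. The energy bound gives $\|w^\delta(\cdot,z)-u^\delta(\cdot,0)\|_{L^2}\le C\sqrt\delta$. Traces converge weakly, so $w^\delta\to u(y,0)$ in distributions. Since the $\beta_i$ have disjoint supports, the equation $b^\delta\cdot\nabla u^\delta=0$ says that
$$\alpha\beta_i'\,\partial_{y_i}w^\delta-(\partial_{y_i}\alpha)\beta_i\,\partial_zw^\delta=0\qquad\text{for each }i.$$
In the limit, $\alpha(y)\beta_i'(z)\,\partial_{y_i}u(y,0)=0$ for each $i$. Hence $u$ is constant on the disc. ∎

*Proof of Proposition 2.*

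**Step 1: smooth walls.** Fix a chain. Deleting a set $A_k$ with $\operatorname{cap}(A_k,A_{k-1})=\infty$ does not decrease the sum, so assume that all the capacities are finite. Choose smooth test functions $\varphi_k$ of finite energy for the pairs $(A_k,A_{k-1})$, and put $\psi=\sum_k\varphi_k$. Then $\varphi_k=[\psi-k+1]$. By Sard's theorem, $\psi$ has regular values $t_0\in(0,\varepsilon)$ and $t_k\in(k-\varepsilon,k)$ for $1\le k\le n$.

If $d\ge3$, put $G_k=\{\psi>t_k\}$ and $\Sigma_k=\{\psi=t_k\}$.

In the planar case the sets $A_k$ are connected and contain $x$, and we choose connected walls. Since $D$ is simply connected, each component of a regular level set divides $D$ into two sides. A transversal path from $x$ to $D\setminus U$ crosses $\{\psi=t_0\}$ an odd number of times, so it crosses some component $\Sigma_0$ an odd number of times. Let $G_0$ be the side of $\Sigma_0$ that contains $x$. The connected set $D\setminus U$ lies on the other side. In the same way, a path in $G_{k-1}$ from $x$ to $\Sigma_{k-1}$ gives a component $\Sigma_k$ of $\{\psi=t_k\}$ that separates $x$ from $\Sigma_{k-1}$. Let $G_k$ be its side containing $x$. It contains $A_k$, because $A_k$ is connected and misses $\Sigma_k$.

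In both cases the $G_k$ are smooth, with boundaries $\Sigma_k$. We have $\overline{G_0}\subset U$, and for $k\ge1$ we have $\overline{G_k}\subset G_{k-1}$ and $A_k\subset G_k$.

Let $h_k$ minimize $\mathcal E$ among the functions equal to $1$ on $G_k$ and to $0$ outside $G_{k-1}$. It takes values in $[0,1]$, and it is continuous on $D$ because the walls are smooth. Comparison on the shell $G_{k-1}\setminus G_k$ with $[(\psi-t_{k-1})/(t_k-t_{k-1})]$ gives
$$\limsup_{\varepsilon\to0}\mathcal E(h_k)\le\mathcal E(\varphi_k).\tag{8}$$

**Step 2: making the solution constant on the walls.** We claim that there is $u\in H_U$, with $0\le u\le S$, that equals a single constant $c_k$ on each $\Sigma_k$ and has the following property. Equation (7) holds for every bounded $\varphi\in H_U$ that equals a single constant $\gamma_k$ in a neighbourhood of each $\Sigma_k$.

In the plane, $\Sigma_k$ is an increasing union of closed arcs, up to at most one point. The claim follows from Lemma 1 by taking a weak limit.

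Let $d\ge3$. By Vitali's theorem, each $\Sigma_k$ is a countable union of disjoint discs, up to a set of zero surface measure. Keep finitely many discs from each wall. Their complement in $U$ is connected. Join the discs of $\Sigma_k$ in a row by smooth arcs in $U$, which leave the discs tangentially at their edges and otherwise avoid all the discs kept. Since $d\ge3$, all the arcs can be taken disjoint.

Thicken the arcs to $(d-1)$-dimensional bands of width $\eta$. This boundary connected sum gives disjoint discs $\Gamma_0^\eta,\dots,\Gamma_n^\eta$. The disc $\Gamma_k^\eta$ contains the chosen discs of $\Sigma_k$, and it lies within distance $O(\eta)$ of these discs and their arcs. Apply Lemma 1 and take a weak limit as $\eta\to0$. For each $k$, the limit equals one constant on all the chosen discs of $\Sigma_k$.

We check (7) for this limit. Smooth arcs have zero capacity when $d\ge3$. So there are smooth cutoffs $0\le\chi_k^j\le1$ that equal $1$ near the arcs belonging to $\Sigma_k$, have supports shrinking to these arcs, and tend to $0$ in $H^1$ as $j\to\infty$. For $\varphi$ as in the claim,
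$$\varphi^j=\varphi+\sum_k\chi_k^j(\gamma_k-\varphi)\longrightarrow\varphi\quad\text{in }H^1.$$
For fixed large $j$ and small $\eta$, the function $\varphi^j$ is constant near each $\Gamma^\eta_k$. Hence the limit satisfies (7) for $\varphi^j$, and so for $\varphi$. A last weak limit, as the finite families increase to all the discs, proves the claim.

**Step 3: adding the shells.** The functions $[(h_k-\theta)/(1-2\theta)]$ are constant near each wall and converge to $h_k$ in $H^1$ as $\theta\downarrow0$. So (7) holds for $h_k$.

The function $u-c_{k-1}-(c_k-c_{k-1})h_k$ has zero trace on $\Sigma_{k-1}\cup\Sigma_k$. Its restriction to the shell, extended by zero, therefore belongs to $H^1$. By minimality, it is $\mathcal E$-orthogonal to $h_k$. Consequently
$$(c_k-c_{k-1})\,\mathcal E(h_k)=\mathcal E(u,h_k)=\int h_k\,d\pi\ge\pi(A_k).$$
Summing over $k$ gives $S\ge c_n-c_0\ge\sum_k\pi(A_k)/\mathcal E(h_k)$. Now use (8), and optimize over the $\varphi_k$ and the chain. ∎

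The next lemma builds one chain from unrelated sets of small capacity.

**Lemma 2.** *For $p\le j\le q$, let $\varphi_j:D\to[0,1]$ be locally Lipschitz, vanish outside $U$, and satisfy $\mathcal E(\varphi_j)\le a8^{-j}$. Then*
$$\Theta(U)\ge\frac1{8a}\sum_{j=p}^q8^j\,\pi(\varphi_j=1).$$

*Proof.* Put $A_{p-1}=U$ and $A_k=\bigcup_{j\ge k}\{\varphi_j\ge2^{k-j}\}$ for $p\le k\le q$. These sets decrease, and $A_k\supset\{\varphi_k=1\}$. The function $\max_{j\ge k}[2^{j-k+1}\varphi_j-1]$ equals $1$ on $A_k$ and vanishes outside $A_{k-1}$. Its energy is at most
$$\sum_{j\ge k}4^{j-k+1}a8^{-j}\le8a\,8^{-k}.$$
Discard the sets of measure zero and apply Definition 1. ∎

*Proof of Theorem 3.*

The equalities follow from Propositions 1 and 2. By (1), every chain satisfies
$$\sum_k\frac{\pi(A_k)}{\operatorname{cap}(A_k,A_{k-1})}=\int_0^1\sum_{k:\,\pi(A_k)\ge v}\frac{1}{\operatorname{cap}(A_k,A_{k-1})}\,dv\le I_U.$$
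For the converse, let $m_U(r)=\sup\{\pi(A):\operatorname{cap}(A,U)<1/r\}$. This is the length of $\{v:1/\nu_U(v)>r\}$. Hence
$$I_U=\int_0^\infty m_U(r)\,dr\le7\sum_{j\in\mathbb Z}8^jm_U(8^j).$$
By Lemma 2 with $a=1$, the last sum is at most $8\Theta(U)$. ∎

## 6 Appendix B

This appendix proves the results of Section 3.1.

*Proof of Theorem 1.*

**Step 1: dissipation.** Let $f_t$ be the density of $\mathbb P^b_x(X_t\in\cdot)$ with respect to $\pi$. It solves $\partial_tf=\mathcal L^*f$, where $\mathcal L^*$ is the formal adjoint in $L^2(\pi)$. So it is smooth on $(0,\infty)\times D$. Invariance of $\pi$ gives $P_\varepsilon^*1=1$ and $\mathcal L^*1=0$.

Let $F$ be convex, with $F$ and $F'$ Lipschitz. Jensen's inequality gives $P^*_\varepsilon F(f_t)\ge F(f_{t+\varepsilon})$. Therefore, for $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$,
$$\int F(f_t)\,d\pi-\int F(f_{t+\varepsilon})\,d\pi\ge\int F(f_t)P_\varepsilon\chi\,d\pi-\int\chi F(f_{t+\varepsilon})\,d\pi\ge0.$$
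After division by $\varepsilon$, the middle expression tends to
$$\int\big(F(f_t)\mathcal L\chi-\chi F'(f_t)\mathcal L^*f_t\big)d\pi=\frac12\int\chi F''(f_t)|\nabla f_t|^2d\pi.$$
Letting $\chi\uparrow1$, we obtain
$$\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\int\big(F(f_t)-F(f_{t+\varepsilon})\big)d\pi\ge\frac12\int F''(f_t)|\nabla f_t|^2d\pi.\tag{9}$$

**Step 2: one range of quantiles.** For $0<p<1$, define $q_t(p)$ by
$$\pi(f_t>q_t(p))\le p\le\pi(f_t\ge q_t(p)).$$
It is unique, because $f_t$ is continuous, $D$ is connected and $g>0$. We show that for $v\in\{4^{-j}:j\ge1\}$,
$$\int_0^\infty\big(q_t(v/2)-q_t(2v)\big)\,dt\le\frac{64}{\nu(v/16)}.\tag{10}$$

For $s\in\mathbb R$ and $h\ge0$, let $F_{s,h}(y)=\max_{0\le a\le1}\{a(y-s)-ha^2/2\}$. Define
$$K(t)=\min_{s\in\mathbb R,\ h\ge0}\Big\{sv+\frac{hv}4+\int F_{s,h}(f_t)\,d\pi\Big\}.$$
The choices $a=v$, $a=0$ and $a=1$ show that the expression in braces is coercive, so the minimum exists. The choice $a=v$, and the value at $s=h=0$, give
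$$v\int f_t\,d\pi\le K(t)\le\int(f_t)_+\,d\pi.$$
By Step 1, $K$ is nonincreasing. Its total decrease is therefore at most $1$.

Fix $t$ and a minimizer $(s,h)$. Suppose first that $h=0$. The derivatives in the directions $(0,1)$ and $(-\frac12,1)$ are
$$\frac v4-\frac12\pi(f_t>s)\qquad\text{and}\qquad-\frac v4+\frac18\pi(f_t=s).$$
Both are nonnegative, so $q_t(v/2)=q_t(2v)=s$.

Suppose now that $h>0$, and put $\varphi=[(f_t-s)/h]$. The first-order conditions are
$$\int\varphi\,d\pi=v,\qquad\int\varphi^2d\pi=\frac v2.$$
They give $\pi(\varphi=1)\le v/2$ and, by Cauchy–Schwarz, $\pi(\varphi>0)\ge2v$. Hence $q_t(v/2)-q_t(2v)\le h$.

They also give $\mathcal E(\varphi)\ge\nu(v/16)/64$, as follows.

- If $v\le1/16$, then $\pi(\varphi>1/8)\le1/2$ and $\pi(\varphi\ge1/4)\ge v/4$. Use the test function $[8\varphi-1]$.
- If $v=1/4$, then $\varphi$ has variance $1/16$. So $\pi(|\varphi-m|\ge1/8)\ge3/64$ for a median $m$ of $\varphi$. Use one of the test functions $[\pm8(\varphi-m)]$.

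Since $F_{s,h}''=h^{-1}\mathbb I_{(s,s+h)}$, inequality (9) gives $-K'(t)\ge h\,\mathcal E(\varphi)$ whenever $K'(t)$ exists. Whether or not $h=0$, we conclude that for almost every $t$,
$$-K'(t)\ge\frac{\nu(v/16)}{64}\big(q_t(v/2)-q_t(2v)\big).$$
Integration proves (10).

**Step 3: the upper bounds.** Put $v_j=4^{-j}$. The intervals $[v_j/2,2v_j]$ tile $(0,1/2]$, so
$$\int\big(f_t-q_t(\tfrac12)\big)_+d\pi\le\sum_{j\ge1}2v_j\big(q_t(v_j/2)-q_t(2v_j)\big).$$
Since $\nu$ is nondecreasing, $\sum_jv_j/\nu(v_j/16)\le\frac{64}3I$. By (10), the time integral of the left side is at most $2731\,I$.

Step 2 applies equally to $-f_t$, and this gives the same bound for the negative part. Finally,
$$\Delta_b(t,x)=\tfrac12\|f_t-1\|_{L^1(\pi)}\le\|f_t-q_t(\tfrac12)\|_{L^1(\pi)}.$$
This proves (2). By monotonicity, $\Delta_b(t,x)\le6000\,I/t$, which gives the upper bound in (3).

**Step 4: the lower bound.** Let $d\ge3$. Let $T^*$ be the supremum of $t_{\rm mix}(b)$ over stirrings, and assume that it is finite. Put
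$$\Theta^*=\sup\{\Theta(U):U\text{ open},\ \pi(U)\le1/2\}.$$
By adding thin tubes, any such $U$ can be enlarged to a connected open set $U'$ with $\pi(U')\le5/8$. For $t>T^*$, averaging $\mathbb P^b_x(X_s\in U')$ over $s\in[t,2t]$ gives $\mathbb P^b_x(\tau_{U'}>2t)\le7/8$. By the Markov property, $\mathbb E^b_x\tau_{U'}\le16t$. Proposition 2 now gives $\Theta^*\le16T^*$.

Let $m_j$ be the supremum of $\pi(A)$ over pairs with $\operatorname{cap}(A,A')<8^{-j}$ and $\pi(A')\le1/2$. As in the proof of Theorem 3, $I\le7\sum_{j\in\mathbb Z}8^jm_j$. Choose smooth $\varphi_j:D\to[0,1]$ with
$$\mathcal E(\varphi_j)<8^{-j},\qquad\pi(\varphi_j>0)\le\tfrac12,\qquad\pi(\varphi_j=1)\ge m_j/2.\tag{11}$$
Chains with one step show that $8^jm_j\le2\Theta^*$. The test function $[2\varphi_j]$ shows that $\pi(\varphi_j>1/2)\le m_{j-1}$.

Let $p$ be the least integer with $8^p\ge40\Theta^*$. The open set $\bigcup_{j\ge p}\{\varphi_j>1/2\}$ has measure at most $2\Theta^*\sum_{j\ge p}8^{1-j}<1/2$. Apply Lemma 2 in this set to the functions $[2\varphi_j-1]$, with $a=4$. We get $\sum_{j\ge p}8^jm_j\le64\Theta^*$. Since $m_j\le1/2$, we also have $\sum_{j<p}8^jm_j\le8^p/14\le23\Theta^*$. Therefore
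$$I\le609\,\Theta^*\le10^4\,T^*.\qquad∎$$

*Proof of Theorem 2.*

If $\sup_x\Delta_b(t,x)\le\pi(B)/2$, the Markov property gives $\sup_x\mathbb E^b_xT_B\le2t/\pi(B)$. Together with Theorem 1, this shows that (a) implies (b) and (c), and that each of these implies (d). It remains to construct a trapping field when $I=\infty$.

**Step 1: remote sets with large $\Theta$.** We claim that for every compact $K\subset D$ and every $\varepsilon\in(0,1)$ there are a connected open set $U\subset D\setminus K$ and a function $\eta\in H^1$ such that
$$\Theta(U)>1/\varepsilon,\qquad\eta=1\text{ on }U,\qquad\mathcal E(\eta)+\int\eta^2d\pi\le\varepsilon.$$

Enlarge $K$ to the closure of a relatively compact smooth subdomain, so that $D\setminus K$ has finitely many components. Take a larger set $K'$ of the same kind, with $K$ in its interior and $\pi(K')>3/4$. Take a smooth $\zeta:D\to[0,1]$ that vanishes near $K$ and equals $1$ outside $K'$.

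Each $\varphi_j$ in (11) vanishes on a subset of $K'$ of measure at least $1/4$. The Sobolev–Poincaré inequality on $K'$ therefore gives, with $C$ independent of $j$,
$$\mathcal E(\zeta\varphi_j)\le C8^{-j},\qquad\pi(\{\varphi_j=1\}\cap K')\le C8^{-jd/(d-2)}.$$
Since $I=\infty$, we have $\sum_{j\ge0}8^jm_j=\infty$. So for some component $V$ of $D\setminus K$, the functions $\tilde\varphi_j=\zeta\varphi_j\mathbb I_V$ satisfy
$$\sum_{j\ge0}8^j\pi(\tilde\varphi_j=1)=\infty.$$

Put $U_0=\bigcup_{j=p}^q\{\tilde\varphi_j>1/2\}$. The function $\max_{p\le j\le q}[2\tilde\varphi_j]$ equals $1$ on $U_0$ and has energy at most $C8^{-p}$. It is bounded by $1$ and vanishes on $K$. By local Poincaré inequalities, its $L^2(\pi)$ norm tends to $0$ as $p\to\infty$, uniformly in $q$.

Fix a large $p$. By Lemma 2, $\Theta(U_0)\to\infty$ as $q\to\infty$. Finally, join the countably many components of $U_0$ by arcs in $V$. Thicken the arcs to open tubes so thin that their cutoff functions have a small sum of $H^1$ norms. This proves the claim.

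Such a set $U$ is rarely visited from the interior of $K$. Indeed, let $T_U$ be its hitting time. The equilibrium potential $e(x)=\mathbb E^0_xe^{-T_U}$ satisfies $\mathcal E(e)+\int e^2d\pi\le\varepsilon$, and it solves a fixed elliptic equation in the interior of $K$. So it tends to $0$ locally uniformly there as $\varepsilon\to0$. By Girsanov's theorem, so does $\mathbb P^b_x(T_U\le t)$, for each fixed $t$ and each fixed stirring $b$.

**Step 2: the field.** We choose stirrings $b_n$, points $x_n$ and times $t_n$ by induction. Write $b^{(n)}=b_1+\dots+b_n$, with $b^{(0)}=0$ and $t_0=1$. At stage $n$, take a compact set $K_n$ that contains all previous supports and points, in such a way that the interiors of the $K_n$ increase to $D$.

Step 1 gives a connected open set $U_n\subset D\setminus K_n$ with $\Theta(U_n)>n+1$ and
$$\mathbb P^0_x(T_{U_n}\le t_{n-1})+\mathbb P_x^{b^{(n-1)}}(T_{U_n}\le t_{n-1})\le2^{-n}/t_{n-1}\qquad(x\in K_n).$$
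The field $b^{(n-1)}$ vanishes on $U_n$. So Proposition 2 gives a stirring $b_n$ supported in $U_n$, a point $x_n$ and a time $t_n\ge t_{n-1}+1$ with
$$\mathbb E_{x_n}^{b^{(n)}}(\tau_{U_n}\wedge t_n)>n+1.$$

The sum $b=\sum_nb_n$ is locally finite, hence smooth. The processes for $b^{(n)}$ and $b^{(n-1)}$ agree until $T_{U_n}$. For $x\in K_n$, their laws up to time $t_{n-1}$ thus differ by at most $2^{-n}/t_{n-1}$ in total variation. It follows that $Z_t^{b^{(n)}}$ converges in $L^1(\mathbb P^0_x)$ for every $x$ and $t$.

By the Borel–Cantelli lemma, only finitely many $U_n$ are visited before time $t$, $\mathbb P^0_x$-a.s. So $Z^b_t$ is well defined and equals this limit. Hence $Z^b$ is a martingale. Invariance of $\pi$ passes to the limit, so $b$ is admissible. Moreover,
$$\mathbb E^b_{x_n}(\tau_{U_n}\wedge t_n)\ge n+1-t_n\sum_{m>n}\frac{2^{-m}}{t_{m-1}}\ge n.$$
Any closed ball $B\subset D$ lies in the interior of $K_n$ for large $n$, and then $T_B\ge\tau_{U_n}$. Therefore $\sup_x\mathbb E_x^bT_B=\infty$. ∎

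## 7 Appendix C

*Proof of Theorem 4.*

Let $U=D\setminus B$ and $x\in U$. Let $\operatorname{Cap}$ be the capacity defined by the unweighted integral $\int|\nabla\varphi|^2dy$, and put
$$\rho(x,y)=\sup\{1/\operatorname{Cap}(A,U):A\subset U\text{ open and connected},\ x,y\in A\}.$$
Each term of a chain satisfies
$$\frac{\pi(A_k)}{\operatorname{cap}(A_k,A_{k-1})}\le\frac{2\kappa|A_k|}{\operatorname{Cap}(A_k,A_{k-1})}.$$
Write $|A_k|=\int\mathbb I_{A_k}(y)\,dy$ and apply the series law for each $y$. Proposition 1 then gives
$$\mathbb E_x^bT_B\le2\kappa\int_U\rho(x,y)\,dy.\tag{12}$$

Let $G=G(x,\cdot)$ be the Green function of $-\Delta$ with zero values on $B$ and Neumann conditions on the boundary of $D$. Then $\mathbb E^{\rm RBM}_xT_B=2\int G\,dy$. The function $G$ is bounded away from its pole, and
$$\int\nabla G\cdot\nabla\varphi\,dy=\varphi(x)\tag{13}$$
for bounded, locally Lipschitz $\varphi$ of finite energy that vanish on $B$ and are constant near $x$. Taking truncations of $G$ as test functions gives $\int_{\{s<G<s'\}}|\nabla G|^2dy=s'-s$ for $0\le s<s'$.

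Suppose that $D$ is simply connected. By (12), it is enough to prove that
$$\rho(x,y)\le G(x,y)+2.\tag{14}$$
A connected open set $A$ containing $x$ and $y$ contains a smooth closed Jordan domain $K$ with both points in its interior. Put $R=1/\operatorname{Cap}(K,U)$, so that $R\ge1/\operatorname{Cap}(A,U)$. Let $e$ be $R$ times the equilibrium potential of $K$ in $U$. It has unit flux, so
$$\int_{\{s<e<s'\}}|\nabla e|^2dy=s'-s\qquad(0\le s<s'\le R).$$

Put $t=G(x,y)$, and assume that $R>t+1$. Let $s\in(t+1,R)$ be a regular value of $e$. As in Step 1 of the proof of Proposition 2, some component $\Sigma$ of $\{e=s\}$ separates $K$ from $B$. Let $O$ be its side containing $K$. Put $m=\inf_\Sigma G$ and $M=\sup_\Sigma G$.

Apply (13) to $(m-G)_+\mathbb I_O$ and to $(G-M)_+\mathbb I_{D\setminus O}$. Both functions vanish near $x$, so they have zero energy and vanish identically. Hence $m\le t$, and $G\le M$ outside $O$.

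Next apply (13) to the function equal to $s$ on $O$ and to $\min\{e,s\}$ elsewhere. Cauchy–Schwarz gives $s\le\sqrt{Ms}$. So $M\ge s>t+1$.

It follows that $w=[G-t]$ has oscillation $1$ on the connected curve $\Sigma$. Thus the integral of $|\nabla w|$ along $\{e=s\}$ is at least $1$. By the coarea formula, and since $\int|\nabla w|^2dy=1$,
$$R-t-1\le\int_{\{t+1<e<R\}}|\nabla w|\,|\nabla e|\,dy\le(R-t-1)^{1/2}.$$
Hence $R\le t+2$, which proves (14).

Now let $D$ be finitely connected. Map it conformally, by $y\mapsto y'$, onto a bounded domain whose boundary consists of finitely many circles and points. The points are removable, and both $G$ and $\operatorname{Cap}$ are conformally invariant. Fix a compact neighbourhood $N\subset D$ of $B$. The classical estimates in a smooth planar domain give
$$\rho(x,y)\le C\Big(1+\log_+\frac1{|x'-y'|}\Big),\qquad\log_+\frac1{|x'-y'|}\le C\big(1+G(x,y)\big)\quad\text{for }y\notin N.$$
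The integral of the logarithm over $y\in N$ is bounded uniformly in $x$. Substitution in (12) completes the proof. ∎

## References

Bass, R. F., Burdzy, K. and Chen, Z.-Q. (2008). On the Robin problem in fractal domains. *Proc. London Math. Soc.* 96, 273–311.

Berestycki, H., Hamel, F. and Nadirashvili, N. (2005). Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena. *Comm. Math. Phys.* 253, 451–480.

Berestycki, H., Kiselev, A., Novikov, A. and Ryzhik, L. (2010). The explosion problem in a flow. *J. Anal. Math.* 110, 31–65.

Burdzy, K., Chen, Z.-Q. and Marshall, D. E. (2006). Traps for reflected Brownian motion. *Math. Z.* 252, 103–132.

Camar-Eddine, M. and Seppecher, P. (2002). Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.* 12, 1153–1176.

Chen, Z.-Q. and Fukushima, M. (2012). *Symmetric Markov Processes, Time Change, and Boundary Theory.* Princeton University Press.

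Cholaquidis, A., Fraiman, R., Lugosi, G. and Pateiro-López, B. (2016). Set estimation from reflected Brownian motion. *J. R. Stat. Soc. Ser. B* 78, 1057–1078.

Cholaquidis, A., Fraiman, R., Mordecki, E. and Papalardo, C. (2021). Level sets and drift estimation for reflected Brownian motion with drift. *Statist. Sinica* 31, 29–51. arXiv:1611.09588.

Cianchi, A. and Maz'ya, V. G. (2008). Neumann problems and isocapacitary inequalities. *J. Math. Pures Appl.* 89, 71–105.

Ding, J. and Peres, Y. (2013). Sensitivity of mixing times. *Electron. Commun. Probab.* 18, no. 88.

Fukushima, M. (1967). A construction of reflecting barrier Brownian motions for bounded domains. *Osaka J. Math.* 4, 183–215.

Goel, S., Montenegro, R. and Tetali, P. (2006). Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11, 1–26.

Hwang, C.-R., Hwang-Ma, S.-Y. and Sheu, S.-J. (2005). Accelerating diffusions. *Ann. Appl. Probab.* 15, 1433–1444.

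Iyer, G., Novikov, A., Ryzhik, L. and Zlatoš, A. (2010). Exit times of diffusions with incompressible drift. *SIAM J. Math. Anal.* 42, 2484–2498.

Kozma, G. (2007). On the precision of the spectral profile. *ALEA* 3, 321–329.

Lovász, L. and Kannan, R. (1999). Faster mixing via average conductance. *Proc. 31st ACM Symposium on Theory of Computing*, 282–287.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 359–412.

Lunt, J., Lyons, T. J. and Zhang, T. S. (1998). Integrability of functionals of Dirichlet processes, probabilistic representations of semigroups, and estimates of heat kernels. *J. Funct. Anal.* 153, 320–342.

Maz'ya, V. (2011). *Sobolev Spaces, with Applications to Elliptic Partial Differential Equations*, 2nd ed. Springer.
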